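# A short proof of the complexity bound for an interior-point trust-region algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu and Yuan bounded the complexity of an interior-point trust-region algorithm that minimizes a convex quadratic function over a bounded convex set with a self-concordant barrier. We give a short proof that starts from the definition of the barrier, works with functions of one variable, and makes no use of the central path. For radius $1/4$ and a starting point that passes the inner termination test, we obtain their bound with the constant halved and the number of outer iterations rounded up. An example shows that this rounding, which the original statement omits, cannot be dropped in general.

**Key words.** interior-point algorithm, self-concordant barrier, trust-region subproblem, iteration complexity.

## 1 Introduction

Optimization by steps inside interior ellipsoids goes back to Dikin [2], and the complexity theory of self-concordant barriers is due to Nesterov and Nemirovskii [6]. Lu and Yuan [3] combined the two in a trust-region algorithm for a convex quadratic objective $q$ over a bounded convex set. The algorithm reduces a merit function $f_\eta=\eta q+F$, where $F$ is a barrier with parameter $\vartheta$, and multiplies $\eta$ by $\theta>1$ whenever the Newton decrement is at most $1/3$. Their main theorem concerns the radius $1/4$. It states that each step reduces the merit function by more than $1/48$, and that, from a point passing the test for $\eta_0$, an $\epsilon$-solution is found within

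$$48\,\theta(\vartheta+\sqrt\vartheta)\,r\quad\text{steps},\qquad r:=\frac{\ln\frac{\vartheta+\sqrt\vartheta}{\epsilon\eta_0}}{\ln\theta}. \tag{1.1}$$

Their proof follows Renegar [7] in comparing each accepted point with the exact minimizer $x(\eta)$ of $f_\eta$. The shortest form of this argument that we know is that of Nesterov [5, Theorem 4.2.7], which Zhang [8, Proposition 4.3] recently adapted to a nonlinear objective. It needs the existence of $x(\eta)$, the optimality gap at $x(\eta)$, and a theorem bounding the distance to $x(\eta)$ by means of the Newton decrement. To count the steps, one must also estimate the merit function against its minimum.

In this paper we dispense with $x(\eta)$. To compare an accepted point $x$ with any point $y$, we cut the segment from $x$ to $y$ at local distance $1/2$ from $x$. The first piece is short. On the second piece the merit function increases, so $\eta q$ can fall by at most $\vartheta$. This one cut gives both the accuracy of $x$ and the length of the next inner iteration. It replaces the results on $x(\eta)$ listed above and Lemmas 2.3, 3.2 and 3.3 of [3]. The optimality conditions for the trust-region subproblem are not needed either, because comparison with one trial step suffices. That device is standard in trust-region methods [1].

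The gap estimate we obtain is the known one of [5, 8]. The change of sign of the slope is also classical, and it underlies the usual bound on the distance to $x(\eta)$ [5, Section 4.1]. Our simplification is to apply the barrier inequality directly at the cut, where the sign of one directional derivative does the work of the equation $f_\eta'(x(\eta))=0$. No external result is used in the proof.

Two details of [3] need attention. First, its Lemmas 3.2 and 3.3 assume a decrement of at most $1/9$, whereas the algorithm guarantees only that the *square* of the decrement is at most $1/9$. We work with the actual test. Second, (1.1) treats $r$ as a whole number of outer iterations. We prove the bound $24\theta(\vartheta+\sqrt\vartheta)\lceil r\rceil$ for all $r>0$, which implies (1.1) for $r\ge1/2$; for $r\le0$ no step is needed. After the proof we show that (1.1) also holds for $0<r<1/2$ if $\theta\le e^2$, but that it can fail in this range when $\theta$ is large.

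## 2 Self-concordant barriers along a line

In this section we derive the few properties of barriers that Section 3 uses. They are all classical [5, 6].

Let $K$ be a bounded convex set with nonempty interior $K^\circ$ in a Euclidean space $E$ of positive dimension. If $K$ has only a relative interior, we work in its affine hull.

**Definition 2.1** ([6]). *A $C^3$ function $F:K^\circ\to\mathbb R$ with positive definite Hessian is a self-concordant barrier with parameter $\vartheta$ if it tends to $+\infty$ at the boundary of $K$ and, with $\|h\|_x=\langle h,F''(x)h\rangle^{1/2}$,*

$$|F'''(x)[h,h,h]|\le2\|h\|_x^3,\qquad \langle F'(x),h\rangle^2\le\vartheta\|h\|_x^2\qquad(x\in K^\circ,\ h\in E). \tag{2.1}$$

The smallest such $\vartheta$ is $\sup_x\langle F'(x),F''(x)^{-1}F'(x)\rangle$, the parameter used in [3].

**Lemma 2.1.** *Let $x\in K^\circ$ and $h\neq0$, and let $\varphi(t)=F(x+th)$ on the interval $(a,b)=\{t:x+th\in K^\circ\}$. Then*

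*(i) $(\psi'')^{-1/2}$ is $1$-Lipschitz whenever $\psi-\varphi$ is a convex polynomial of degree at most two;*

*(ii) $\varphi''(t)^{-1/2}\le b-t$;*

*(iii) $(b-t)\varphi'(t)\le\vartheta$;*

*(iv) $\vartheta\ge1$.*

**Proof.** (i) We have $|\psi'''|=|\varphi'''|\le2(\varphi'')^{3/2}\le2(\psi'')^{3/2}$, which says that the derivative of $(\psi'')^{-1/2}$ lies in $[-1,1]$.

(ii) Otherwise (i) keeps $(\varphi'')^{-1/2}$ away from zero on $[t,b)$. Then $\varphi''$, and hence $\varphi$, is bounded there, although $\varphi\to\infty$ at $b$.

(iii) If $\varphi'(t)>0$, then $1/\varphi'$ is positive on $[t,b)$ and has derivative $-\varphi''/(\varphi')^2\le-1/\vartheta$. Hence $1/\varphi'(t)\ge(b-t)/\vartheta$.

(iv) Integrating $\varphi''(t)\ge(b-t)^{-2}$ gives $\varphi'(t)\ge(b-t)^{-1}-C$ for $t\ge0$ and some constant $C$. Let $t\to b$ in (iii). □

## 3 The algorithm and its complexity

In this section we recall the algorithm of [3] and prove its complexity bound. The problem is

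$$\min\ q(x)=\tfrac12\langle x,Qx\rangle+\langle c,x\rangle\quad\text{subject to}\quad x\in K,$$

where $Q$ is symmetric and positive semi-definite. Its optimal value is $q^*=\inf_Kq=\inf_{K^\circ}q$. Let $F$ be a self-concordant barrier for $K$ with parameter $\vartheta$, and put

$$M=\vartheta+\sqrt\vartheta,\qquad f_\eta=\eta q+F,\qquad \|h\|_{x,\eta}=\langle h,f_\eta''(x)h\rangle^{1/2}\ge\|h\|_x .$$

The Newton decrement of $f_\eta$ is

$$\lambda_\eta(x)=\langle f_\eta'(x),f_\eta''(x)^{-1}f_\eta'(x)\rangle^{1/2}=\max_{\|h\|_{x,\eta}=1}|\langle f_\eta'(x),h\rangle|,$$

and the trust-region subproblem at $x$ is

$$\min\ m(d)=\langle f_\eta'(x),d\rangle+\tfrac12\|d\|_{x,\eta}^2\quad\text{subject to}\quad\|d\|_x\le\tfrac14. \tag{3.1}$$

**Algorithm 3.1** (Lu and Yuan [3], with radius $1/4$).

*Step 0.* Take $x_{0,0}\in K^\circ$, $\eta_0>0$ and $\theta>1$. Put $k=j=0$.

*Step 1.* If

$$\lambda_{\eta_k}(x_{k,j})^2\le\tfrac19, \tag{3.2}$$

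put $x_{k+1,0}=x_{k,j}$ and go to Step 3.

*Step 2.* Let $d$ solve (3.1) for $x=x_{k,j}$ and $\eta=\eta_k$. Put $x_{k,j+1}=x_{k,j}+d$, increase $j$ by one and return to Step 1.

*Step 3.* Put $\eta_{k+1}=\theta\eta_k$, increase $k$ by one, reset $j=0$ and return to Step 1.

In [3], (3.1) and (3.2) are written in the variable $F''(x)^{1/2}d$; the left side of (3.2) appears there as $\langle c_{k,j},Q_{k,j}^{-1}c_{k,j}\rangle$. As in [3], a *step* is an execution of Step 2.

**Theorem 3.1.** *a) All iterates lie in $K^\circ$, and every step satisfies*

$$f_{\eta_k}(x_{k,j+1})-f_{\eta_k}(x_{k,j})<-\tfrac1{24}.$$

*b) Suppose that $x_{0,0}$ satisfies (3.2). Let $\epsilon>0$, and let $r$ be as in (1.1). Then the algorithm obtains a point $x$ with $q(x)-q^*<\epsilon$ in at most*

$$24\,\theta(\vartheta+\sqrt\vartheta)\max\{0,\lceil r\rceil\} \tag{3.3}$$

*steps. For $r\ge1/2$ this number is at most $48\,\theta(\vartheta+\sqrt\vartheta)\,r$.*

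**Proof of Theorem 3.1 part a).** Suppose that a step $d$ is taken from $x\in K^\circ$ with parameter $\eta$, so that $\lambda:=\lambda_\eta(x)>1/3$. Choose $h$ with $\|h\|_{x,\eta}=1$ and $\langle f_\eta'(x),h\rangle=-\lambda$. Then $h/4$ is feasible for (3.1), so

$$m(d)\le m(h/4)=-\frac\lambda4+\frac1{32}<-\frac5{96}.$$

In particular $d\ne0$. Apply Lemma 2.1 to $\varphi(t)=F(x+td)$, for which $\varphi''(0)^{-1/2}\ge4$. By (ii), $b\ge4$, so $x+d\in K^\circ$. By (i) and (2.1), on $[0,1]$ we have $\varphi'''(t)\le2\varphi''(t)^{3/2}\le2(4-t)^{-3}$. Since $q$ is quadratic and $(4-t)^3\ge64(1-t)$, Taylor's formula gives

$$f_\eta(x+d)-f_\eta(x)=m(d)+\int_0^1\frac{(1-t)^2}2\varphi'''(t)\,dt<-\frac5{96}+\int_0^1\frac{1-t}{64}\,dt=-\frac{17}{384}<-\frac1{24}.\qquad\square$$

Part b) rests on the following lemma.

**Lemma 3.1.** *If $\lambda_\eta(x)\le1/3$, then for every $y\in K^\circ$,*

$$f_\eta(x)-f_\eta(y)\le\tfrac16,\qquad \eta\big(q(x)-q(y)\big)\le\vartheta+\tfrac12\sqrt\vartheta+\tfrac16\le M-\tfrac13. \tag{3.4}$$

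**Proof.** The last inequality holds because $\vartheta\ge1$. For $y\ne x$, write $y=x+Th$ with $\|h\|_{x,\eta}=1$ and $T>0$. Consider the convex functions

$$\varphi(t)=F(x+th),\qquad p(t)=\eta q(x+th),\qquad\psi=p+\varphi .$$

We have $\psi''(0)=1$, $\psi'(0)\ge-1/3$ and $\varphi'(0)\le\sqrt\vartheta$. Cut the segment at $\tau=\min\{T,1/2\}$. By convexity,

$$\psi(0)-\psi(\tau)\le-\tau\psi'(0)\le\tfrac16,\qquad p(0)-p(\tau)\le\tau\big(\varphi'(0)-\psi'(0)\big)\le\tfrac12\sqrt\vartheta+\tfrac16 .$$

This proves the lemma if $T\le1/2$. Otherwise $\tau=1/2$, and Lemma 2.1(i) gives $\psi''(t)\ge(1+t)^{-2}$ for $t\ge0$. Hence

$$\psi'(\tau)\ge-\frac13+\int_0^{1/2}\frac{dt}{(1+t)^2}=0,$$

that is, $-p'(\tau)\le\varphi'(\tau)$. Convexity and Lemma 2.1(iii) now give

$$\psi(\tau)-\psi(T)\le0,\qquad p(\tau)-p(T)\le-(T-\tau)p'(\tau)\le(T-\tau)\varphi'(\tau)\le\vartheta .$$

Adding the estimates for the two pieces yields (3.4). □

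**Proof of Theorem 3.1 part b).** Inner iteration $0$ takes no step. For $k\ge1$, inner iteration $k$ starts from a point $x$ with $\lambda_\eta(x)\le1/3$, where $\eta=\eta_{k-1}$. Since $f_{\eta_k}=f_\eta+(\theta-1)\eta q$, Lemma 3.1 gives

$$f_{\eta_k}(x)-f_{\eta_k}(y)\le\tfrac16+(\theta-1)M\le\theta M\qquad(y\in K^\circ).$$

By part a), this inner iteration ends within $24\theta M$ steps.

Let $N=\max\{0,\lceil r\rceil\}$, so that $\eta_N=\eta_0\theta^N\ge M/\epsilon$. Inner iteration $N$ ends after at most $24\theta MN$ steps in total. By Lemma 3.1, its last point $x$ satisfies $q(x)-q^*<M/\eta_N\le\epsilon$. Finally, $\lceil r\rceil\le2r$ for $r\ge1/2$. □

The proof is complete. We close with the range $0<r<1/2$, where the unrounded bound (1.1) is smaller than (3.3).

**Remark 3.1.** If $\theta\le e^2$, then (1.1) holds in this range too. Put $L=r\ln\theta$, so that $\epsilon\eta_0=Me^{-L}\ge M-ML$. If $ML<1/3$, then $x_{0,0}$ is an $\epsilon$-solution by (3.4). Otherwise,

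$$n:=\lfloor48\theta Mr\rfloor\ge24\theta ML-1\ge24(\theta-1)ML+7.$$

If inner iteration $1$ ends within $n$ steps, its last point is an $\epsilon$-solution, as shown above. If it does not, the identity $(\theta-1)\eta_0q=f_{\eta_1}-f_{\eta_0}$, part a) and (3.4) give

$$(\theta-1)\eta_0\big(q(x_{0,0})-q(x_{1,n})\big)>\frac n{24}-\frac16>(\theta-1)ML .$$

Hence $\eta_0(q(x_{1,n})-q^*)<M-ML\le\epsilon\eta_0$.

For large $\theta$ the iterates can stall near a curved boundary, and (1.1) can fail. Muramatsu [4] found a related failure of affine scaling in semidefinite programming.

**Example 3.1.** Let $K$ be the unit disc, write $x=(\xi_1,\xi_2)$, and take $q(x)=-\xi_1$, $\eta_0=1$ and $\epsilon=1/8$. Put $s=s(x)=1-|x|^2$, and let $B=-\ln s$ be the standard barrier of the disc. Then

$$B'(x)=\frac{2x}s,\qquad\langle h,B''(x)h\rangle=\frac{2|h|^2}s+\langle B'(x),h\rangle^2,\qquad B''(x)^{-1}B'(x)=\frac{sx}{1+|x|^2}. \tag{3.5}$$

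Let $x_{0,0}$ be the point with $\xi_1=\xi_2>0$ and $\sqrt s=1/400$, and set

$$F(x)=B(x)-\langle B'(x_{0,0}),x\rangle-q(x).$$

Since $F-B$ is linear and $B''\succeq2I$, the function $F$ is a self-concordant barrier. Its parameter does not depend on $\theta$. Moreover $\lambda_1(x_{0,0})=0$, and $f_\theta'=B'+v$ with $v=-(\theta-1,0)-B'(x_{0,0})$.

On $U=\{x\in K^\circ:\xi_1,\xi_2>1/2\}$ we have $q-q^*>1-\sqrt3/2>\epsilon$. Let $\theta$ be large. By Lemma 3.1, every $x\in U$ has $\lambda:=\lambda_\theta(x)>1/3$. As $Q=0$, the step from $x$ is $d=-B''(x)^{-1}(B'(x)+v)/(4\lambda)$, and $\|d\|_x=1/4$. Put $u=\langle B'(x),d\rangle$. From (3.5) and $\langle x,v\rangle\le0$ we obtain

$$|d|\le\frac{\sqrt s}5,\qquad|u|\le\frac14,\qquad u\ge-\frac1{4\lambda},\qquad\frac{s(x+d)}{s(x)}=1-u+\frac{u^2}2-\frac1{32}\le\frac54 .$$

If $\lambda\ge16$, the last ratio is at most $0.99$. On the other hand, for a unit vector $w\perp x$ we have $\lambda\ge|\langle v,w\rangle|\sqrt{s/2}\ge\theta\sqrt s/5$, uniformly on $U$ for large $\theta$. So $\lambda<16$ implies $\sqrt{s(x+d)}\le90/\theta$. As long as the preceding iterates lie in $U$, induction therefore gives

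$$\sqrt{s(x_{1,j})}\le\frac{0.995^j}{400}+\frac{90}\theta,\qquad|x_{1,j}-x_{0,0}|\le\frac1{10}+\frac{18j}\theta .$$

Both coordinates of $x_{0,0}$ exceed $0.7$, so $x_{1,j}\in U$ for all $j\le\theta/180$. Thus more than $\theta/180$ steps are needed, while (1.1) is $O(\theta/\ln\theta)$. Hence (1.1), without rounding, fails for all sufficiently large $\theta$.
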